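# Worst-Case Convergence Rates for the Quadratic Regularization of Linear Time-Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic regularization of linear time-optimal control problems with $n\ge2$ states, $m$ box-constrained inputs and a point target is investigated. Assuming only reachability of the target, it is proved that the optimal times converge with order $1+\frac1{D-1}$ and the controls, in $L^2$, with order $\frac1{2(D-1)}$, where $D=2^{\lfloor n/2\rfloor}$. These orders are best possible if and only if $n\le 4m+1$. For normal systems one can take $D=2\lfloor n/2\rfloor$, and this is best possible for every $m\geq 2$. For each fixed $m$, the worst value of $D$ among all systems is shown to grow like $n^m$.

## 1 Introduction

This paper is concerned with the accuracy of the regularization by which Ito and Kunisch [IK] make linear time-optimal control problems accessible to semi-smooth Newton methods. They replace the cost $\tau$ by $\int_0^\tau(1+\frac\varepsilon2|u|^2)\,dt$. They prove that the optimal times satisfy $\tau_\varepsilon-\tau^*=O(\varepsilon)$ and that the controls converge in $L^2$ to the time-optimal control of minimal norm, without giving a rate. Their optimality system and Newton method are developed under a hypothesis which lies between controllability and normality: the system is controllable from one of its inputs. We ask how far these convergence results can be improved, and how much accuracy is lost by admitting this hypothesis in place of normality.

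In section 2 we show that for $n\ge2$ states and $m$ inputs
$$\tau_\varepsilon-\tau^*=O\big(\varepsilon^{1+\frac1{D-1}}\big),\qquad |u_\varepsilon-u^*|_{L^2}=O\big(\varepsilon^{\frac1{2(D-1)}}\big),$$
where $D$ is the largest product of at most $m$ positive even integers whose sum is at most $n$. Nothing is assumed about the switching structure. One always has $D\le2^{\lfloor n/2\rfloor}$, and for normal systems $D$ can be replaced by $2\lfloor n/2\rfloor$.

Section 3 contains the lower bounds, and section 4 the examples on which they rest. For $n\le4m+1$ the value $2^{\lfloor n/2\rfloor}$ is attained by a problem which satisfies the controllability hypothesis of [IK], has the origin as target, and has a unique, bang-bang, strictly transversal solution. For $m\ge2$ the value $2\lfloor n/2\rfloor$ is attained by a normal system. With 20 states and 5 inputs, for instance, the worst $L^2$ rate is $\varepsilon^{1/38}$ under normality and $\varepsilon^{1/2046}$ under the hypothesis of [IK]. For general systems with $n>4m+1$ we determine the worst value of $D$ only up to a factor depending on $m$. It is of order $n^m$.

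The same regularization was studied for the wave equation in [KW]. Known rates for the regularization of bang-bang controls rest on a bound $\operatorname{meas}\{|\varphi|\le s\}\le Cs^\kappa$ for the switching function $\varphi$, possibly combined with a source condition where $\varphi$ vanishes. For problems with fixed final time this bound gives the $L^2$ rate $\varepsilon^{\kappa/2}$, see [WW, Se] and [Da, Theorem 11]. Related growth estimates can be found in [Fe, PSV] and, for parabolic time-optimal problems with a ball as target, in [BPV, Theorem 3.8]. For normal systems this technique leads to $D=n$, so our upper bound for normal systems of even dimension is an adaptation of it. The technique does not decide sharpness for a point target, since every perturbation must then satisfy $n$ moment conditions. Indeed $D=n$ is never sharp for odd $n$.

Without normality, components of $\varphi$ may vanish identically. We treat this by facial reduction [BW]. The idea that Hölder exponents multiply along the reduction steps, and that a chain of coupled constraints realizes the loss, is due to Sturm [St] in the setting of linear matrix inequalities. Our task is to find the exact loss per step for an autonomous control system and to realize it with few inputs.

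## 2 Upper bounds for the regularization error

Let $A\in\mathbb R^{n\times n}$ with $n\ge2$, let $B\in\mathbb R^{n\times m}$ have columns $b_i$, and let $x_0\ne x_1$. For $\varepsilon\ge0$ consider
$$(P_\varepsilon)\qquad\begin{cases}\min\ \int_0^\tau\big(1+\frac\varepsilon2|u(t)|^2\big)\,dt\quad\text{over }\tau\ge0\text{ and }u,\text{ subject to}\\ \dot x=Ax+Bu,\quad |u(t)|_{\ell^\infty}\le1,\quad x(0)=x_0,\quad x(\tau)=x_1 .\end{cases}$$
The time-optimal problem is $(P)=(P_0)$. We assume that it is feasible and write $T=\tau^*$ for its value, $S$ for its set of optimal controls, and $u^*$ for the element of $S$ of minimal $L^2$ norm. For $0<\varepsilon\le1$, $(\tau_\varepsilon,u_\varepsilon)$ is any global solution of $(P_\varepsilon)$. As in [IK], controls are compared after rescaling time:
$$\hat u_\varepsilon(t)=u_\varepsilon(t\tau_\varepsilon/T),\qquad t\in(0,T).$$

A vector $b$ is called cyclic if $(A,b)$ is controllable. The pair $(A,B)$ is normal if all $b_i$ are cyclic. The hypothesis of [IK] is

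(H1) at least one column of $B$ is cyclic.

It is not needed in this section.

The norms of $L^1(0,T)$ and $L^2(0,T)$ are $\|v\|_1=\sum_i\int_0^T|v_i|$ and $\|v\|_2$, with distances $\operatorname{dist}_1$ and $\operatorname{dist}_2$. Positive constants $c,C$ may depend on the data. Let $\mathcal U_\tau$ be the set of measurable $u:(0,\tau)\to[-1,1]^m$, and put
$$L_\tau u=\int_0^\tau e^{-tA}Bu\,dt,\qquad \mathcal R_\tau=L_\tau\mathcal U_\tau,\qquad y(\tau)=e^{-\tau A}x_1-x_0,\qquad \varphi_q(t)=B^\top e^{-tA^\top}q .$$
The index $\tau$ is omitted if $\tau=T$. The set $\mathcal R_\tau$ is convex and compact, and the terminal constraint reads $L_\tau u=y(\tau)$. Finally let
$$D(n,m)=\max\{d_1\cdots d_r:\ 1\le r\le m,\ \ d_j\in\{2,4,6,\dots\},\ \ d_1+\dots+d_r\le n\}.$$
For integers $k\ge1$ we have $2k\le2^k$, with equality only for $k=1,2$. Moreover $(n/r)^r$ increases for $r\le n/e$. Hence
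$$D(n,m)\le2^{\lfloor n/2\rfloor},\ \text{with equality iff }n\le4m+1;\qquad D(n,m)\le(n/m)^m\ \text{ if }n\ge4m. \tag{2.1}$$

**Proposition 2.1.** *Let $D=D(n,m)$, or let $(A,B)$ be normal and $D=2\lfloor n/2\rfloor$. There exist $C$ and an integer $\nu\ge2$ such that for all $u\in\mathcal U$, with $\rho=|Lu-y(T)|$,*
$$\operatorname{dist}_1(u,S)\le C\rho^{1/D}, \tag{2.2}$$
$$\operatorname{dist}_1(u,S)^{2\nu-1}\le C\operatorname{dist}_2(u,S)^{2\nu-2}\rho^{\nu/D}. \tag{2.3}$$

Estimate (2.3) will serve for the lower bounds in $L^2$. The restriction to even factors comes from the following lemma.

**Lemma 2.1.** *Let $I$ be a finite set and $\Phi$ a $d$-dimensional space of analytic functions $\mathbb R\to\mathbb R^I$ which is invariant under differentiation. Suppose that no component of $\varphi\in\Phi$ vanishes identically, and set $\nu=\max\{1,2\lfloor d/2\rfloor\}$. Then all $v\in L^2(0,T;\mathbb R^I)$ with $\varphi_iv_i\ge0$ for $i\in I$ satisfy*
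$$\|v\|_1^{2\nu-1}\le C\|v\|_2^{2\nu-2}\,|v|_\Phi,\qquad\text{where } |v|_\Phi=\sup\Big\{\int_0^T\psi^\top v:\ \psi\in\Phi,\ \|\psi\|_2\le1\Big\}.$$

*Proof.* We regard $\varphi$ and $v$ as scalar functions on $\Omega=[0,T]\times I$. The sign condition gives $\int_\Omega|\varphi||v|\le C|v|_\Phi$. Each $\varphi_i$ solves a linear differential equation of order $d$ with constant coefficients, so its zeros have order at most $d-1$. This settles the case $d=1$.

Let $d\ge2$. A zero of order greater than $\nu-1$ can occur only if $d$ is odd, and its order is then the even number $\nu$. These zeros therefore have a neighborhood $\Omega_0$, possibly empty, on which $\varphi^{(\nu)}\operatorname{sgn}\varphi\ge c$ a.e. In $\Omega_1=\Omega\setminus\Omega_0$ the set $\{|\varphi|<\ell^{\nu-1}\}$ has measure at most $C\ell$, for every $\ell>0$. Thus
$$M:=\int_{\Omega_1}|v|\le C\ell^{1/2}\|v\|_2+C\ell^{1-\nu}|v|_\Phi .$$
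If $M>0$ we choose $\ell$ so that the first term equals $M/2$, and obtain $M^{2\nu-1}\le C\|v\|_2^{2\nu-2}|v|_\Phi$. Since $\varphi^{(\nu)}\in\Phi$,
$$c\int_{\Omega_0}|v|\le\int_\Omega\varphi^{(\nu)}v-\int_{\Omega_1}\varphi^{(\nu)}v\le C(|v|_\Phi+M).$$
Together with $|v|_\Phi\le\|v\|_2$ this gives the assertion. □

*Proof of Proposition 2.1.* For $J\subset\{1,\dots,m\}$ let
$$K(J)=\operatorname{span}\{A^kb_i:\ i\in J,\ k\ge0\},\qquad L^Ju=\sum_{i\in J}\int_0^Te^{-tA}b_iu_i\,dt\in K(J).$$
Start with $J_0=\{1,\dots,m\}$. Given $J=J_{j-1}$, stop if $L^Ju^*$ is an interior point of $L^J\mathcal U$ relative to $K(J)$. This includes the case $K(J)=\{0\}$. Otherwise there is $q\in K(J)\setminus\{0\}$ such that $u^*$ maximizes $q^\top L^Ju$ over $\mathcal U$. The set $I_j=\{i\in J:\varphi_{q,i}\not\equiv0\}$ is nonempty, and $u_i^*=\operatorname{sgn}\varphi_{q,i}$ for $i\in I_j$. Put $J_j=J\setminus I_j$, so that $q\perp K(J_j)$. The procedure ends with a set $J_r$, where $r\le m$. In the normal case $r\le1$.

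The space
$$\Phi_j=\{(\varphi_{p,i})_{i\in I_j}:\ p\perp K(J_j)\}$$
is invariant under differentiation and has dimension $d_j=\dim K(J_{j-1})-\dim K(J_j)$. As $\sum d_j\le n$, the numbers $\nu_j=\max\{1,2\lfloor d_j/2\rfloor\}$ satisfy $\nu_1\cdots\nu_r\le D$.

Let $v=u^*-u$, $a_0=\rho$ and $a_j=a_{j-1}+\|v_{I_j}\|_1$. For $p\perp K(J_j)$ we have
$$p^\top L^{I_j}v=p^\top Lv-p^\top L^{I_1\cup\dots\cup I_{j-1}}v,$$
and so $|v_{I_j}|_{\Phi_j}\le Ca_{j-1}$. Lemma 2.1 yields
$$\|v_{I_j}\|_1^{2\nu_j-1}\le C\|v_{I_j}\|_2^{2\nu_j-2}a_{j-1}.$$
Applied to $u\in S$, this shows inductively that all elements of $S$ agree in the components $I_1\cup\dots\cup I_r$. For general $u$ it follows that $\|v_{I_j}\|_2\le\operatorname{dist}_2(u,S)$ and $a_j\le C\operatorname{dist}_2(u,S)$. Using also $\|v_{I_j}\|_2^2\le2\|v_{I_j}\|_1$ and the boundedness of the $a_j$, we find
$$a_j^{\nu_j}\le Ca_{j-1},\qquad a_j^{2\nu_j-1}\le C\operatorname{dist}_2(u,S)^{2\nu_j-2}a_{j-1}. \tag{2.4}$$

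The components in $J=J_r$ are corrected by Robinson's convexity argument [Ro]. The set $L^J\mathcal U$ contains a ball of $K(J)$ with center $L^Ju^*$ and radius $r_0>0$. The vector $z=L^Jv$ satisfies $|z|\le Ca_r$. If $z\neq0$, choose $w\in\mathcal U$ with $L^Jw=L^Ju^*+r_0z/|z|$, and otherwise let $w=0$. The control which equals $(r_0u+|z|w)/(r_0+|z|)$ in the components $J$ and $u^*$ in the others belongs to $S$. Hence $\operatorname{dist}_1(u,S)\le Ca_r$, and (2.2) follows from (2.4).

If $j$ is the last index with $\nu_j\ge2$, then $a_r\le Ca_j$ and $a_{j-1}\le C\rho^{\nu_j/D}$, so (2.4) gives (2.3) with $\nu=\nu_j$. If there is no such index, then $\operatorname{dist}_1(u,S)\le C\rho$, and (2.3) holds with $\nu=2$. □

**Theorem 2.1.** *Let $D$ be as in Proposition 2.1 and $\alpha=1/(D-1)$. Then*
$$0\le\tau_\varepsilon-\tau^*\le C\varepsilon^{1+\alpha},\qquad \operatorname{dist}_1(\hat u_\varepsilon,S)\le C\varepsilon^\alpha,\qquad\|\hat u_\varepsilon-u^*\|_2\le C\varepsilon^{\alpha/2}.$$

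*Proof.* Set
$$\delta_\varepsilon=\tau_\varepsilon-T,\qquad g_\varepsilon=\|u^*\|_2^2-\int_0^{\tau_\varepsilon}|u_\varepsilon|^2 .$$
Comparison with $(T,u^*)$, as in [IK], gives $0\le\delta_\varepsilon\le\frac\varepsilon2g_\varepsilon\le\frac\varepsilon2mT$. In particular $\|\hat u_\varepsilon\|_2^2\le\int_0^{\tau_\varepsilon}|u_\varepsilon|^2\le\|u^*\|_2^2$. A change of variables in $L_{\tau_\varepsilon}u_\varepsilon=y(\tau_\varepsilon)$ shows that
$$|L\hat u_\varepsilon-y(T)|\le C\delta_\varepsilon. \tag{2.5}$$
For $w\in S$ we have $g_\varepsilon\le\|w\|_2^2-\|\hat u_\varepsilon\|_2^2\le2\|w-\hat u_\varepsilon\|_1$. By (2.2),
$$\frac{2\delta_\varepsilon}\varepsilon\le g_\varepsilon\le2\operatorname{dist}_1(\hat u_\varepsilon,S)\le C\delta_\varepsilon^{1/D}. \tag{2.6}$$
This proves the first two estimates. Since $S$ is convex, $(u^*,w-u^*)\ge0$ for $w\in S$. Therefore
$$\|\hat u_\varepsilon-u^*\|_2^2\le2(u^*,u^*-\hat u_\varepsilon)\le2(u^*,w-\hat u_\varepsilon)\le2\|w-\hat u_\varepsilon\|_1,$$
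which gives the third. □

**Corollary 2.1.** *If $n\in\{2,3\}$, then $\tau_\varepsilon-\tau^*=O(\varepsilon^2)$ and $\|\hat u_\varepsilon-u^*\|_2=O(\varepsilon^{1/2})$.*

This covers the harmonic oscillator which is solved numerically in [IK].

## 3 Lower bounds

The nontrivial adjoint states for $(P)$ are $p(t)=-e^{-tA^\top}q$, where $q\ne0$ is such that $u^*$ maximizes $q^\top Lu$ over $\mathcal U$. We call $(P)$ *regular* if (H1) holds, the optimal control is unique and bang-bang, and every nontrivial adjoint state satisfies the strict transversality condition
$$p_0:=-p(T)^\top Ax_1+|B^\top p(T)|_{\ell^1}>0 .$$
The symbol $\asymp$ denotes two-sided bounds up to constants, for all small $\varepsilon$ and all solutions of $(P_\varepsilon)$.

**Theorem 3.1.** *Let $n\ge2$, and write $\alpha=1/(D-1)$.*

*(i) If $n\le4m+1$ and $D=2^{\lfloor n/2\rfloor}$, there is a regular problem with $n$ states, $m$ inputs and $x_1=0$ for which*
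$$\tau_\varepsilon-\tau^*\asymp\varepsilon^{1+\alpha},\qquad\|\hat u_\varepsilon-u^*\|_1\asymp\varepsilon^\alpha,\qquad\|\hat u_\varepsilon-u^*\|_2\asymp\varepsilon^{\alpha/2}. \tag{3.1}$$

*(ii) If $m\ge2$ and $D=2\lfloor n/2\rfloor$, there is a regular problem of this size with $(A,B)$ normal for which (3.1) holds.*

*(iii) If $n\ge8m$ and $D=2\lfloor n/(4m)\rfloor^m$, there is a regular problem of this size for which*
$$\liminf_{\varepsilon\to0^+}\varepsilon^{-\alpha}\|\hat u_\varepsilon-u^*\|_1>0,\qquad\limsup_{\varepsilon\to0^+}\varepsilon^{-1-\alpha}(\tau_\varepsilon-\tau^*)>0 . \tag{3.2}$$

Let $D_*(n,m)$ be the infimum of all $D>1$ such that $\tau_\varepsilon-\tau^*=O(\varepsilon^{1+1/(D-1)})$ for every feasible problem with $n$ states and $m$ inputs.

**Corollary 3.1.** *For $n\ge2$ we have $D_*(n,m)=2^{\lfloor n/2\rfloor}$ if and only if $n\le4m+1$. For $n\ge4m$,*
$$\max\big\{4^m,\ 2\lfloor n/(4m)\rfloor^m\big\}\le D_*(n,m)\le(n/m)^m .$$

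*Proof.* Combine (2.1) with Theorems 2.1 and 3.1. For the bound $4^m$, append constant states to the problem from (i) with $4m$ states. □

The proof of Theorem 3.1 is completed in section 4. We first reduce it to a question on a fixed interval $(0,T)$, with $x_0$ and $x_1$ still to be chosen. For $\bar u:(0,T)\to\{-1,1\}^m$ let $\bar y=L\bar u$, and let
$$\mathcal N=\{q:\ \bar u_i\varphi_{q,i}\ge0\text{ a.e. for all }i\}$$
be the normal cone of $\mathcal R$ at $\bar y$.

**Definition 3.1.** Let $A$ be invertible with simple eigenvalues, and let $b_1$ be cyclic. The triple $(A,B,\bar u)$ is *flat of order* $D\ge2$ if the following hold.

(F1) $\bar u$ is the only $u\in\mathcal U$ with $Lu=\bar y$, and $\varphi_{q_0}(T)\ne0$ for some $q_0\in\mathcal N$.

(F2) For all small $h>0$ there is $u_h\in\mathcal U$ with $\|u_h-\bar u\|_1\ge ch$ and $|Lu_h-\bar y|\le Ch^D$.

**Proposition 3.1.** *If $(A,B,\bar u)$ is flat of order $D$, there are $x_0,x_1$ such that $(P)$ is regular, has the solution $(T,\bar u)$, and satisfies (3.2). If $\mathcal N$ is a ray, one can take $x_1=0$. If $D$ is a value permitted in Proposition 2.1, then (3.1) holds.*

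*Proof.* Put $x_1=\mu A^{-1}e^{TA}\bar y$ and $x_0=e^{-TA}x_1-\bar y$, where $\mu=0$ if $\mathcal N$ is a ray and $\mu>0$ is small otherwise. Then $y(T)=\bar y$ and $y'(T)=-\mu\bar y$. Define
$$\Gamma(q,\tau)=\int_0^\tau|\varphi_q|_{\ell^1}\,dt-q^\top y(\tau).$$
The closed ball of radius $r\ge0$ about $y(\tau)$ lies in $\mathcal R_\tau$ if and only if $\Gamma(q,\tau)\ge r$ for all unit vectors $q$.

Since $\varphi_{q_0}(T)\ne0$, we have $\Gamma(q_0,\tau)\le-(c-C\mu)(T-\tau)<0$ for $0\le\tau<T$. Thus $\tau^*=T$, and $S=\{\bar u\}$ by (F1). For $q\in\mathcal N\setminus\{0\}$, controllability gives $q^\top\bar y=\|\varphi_q\|_1>0$. With either choice of $\mu$, such $q$ therefore satisfy
$$p_0=\partial_\tau\Gamma(q,T)=|\varphi_q(T)|_{\ell^1}+\mu q^\top\bar y>0 .$$
So $(P)$ is regular.

On the unit sphere, $\Gamma(\cdot,T)$ is nonnegative and vanishes exactly on $\mathcal N$. Moreover
$$\Gamma(q,T+\delta)\ge\Gamma(q,T)+\delta\,\partial_\tau\Gamma(q,T)-C\delta^2 .$$
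By compactness we conclude, for small $\delta>0$, that
$$\{z:\ |z-y(T+\delta)|\le c\delta\}\subset\mathcal R_{T+\delta}. \tag{3.3}$$

Let $\delta=h^D$, and extend $w_h=\frac12(\bar u+u_h)$ by zero to $(0,T+\delta)$. Since $\bar u$ is bang-bang, $\int|w_h|^2\le mT-\frac12\|u_h-\bar u\|_1$. The defect $z=L_{T+\delta}w_h-y(T+\delta)$ is $O(\delta)$. By (3.3) there are $\theta\in(0,1)$, independent of $h$, and $w\in\mathcal U_{T+\delta}$ with
$$L_{T+\delta}w=y(T+\delta)-\tfrac\theta{1-\theta}z .$$
The control $\theta w_h+(1-\theta)w$ is feasible for the time $T+\delta$. By convexity its squared $L^2$ norm is at most $mT+m\delta-ch$. Hence
$$\delta_\varepsilon-\tfrac\varepsilon2g_\varepsilon\le h^D+\tfrac\varepsilon2(mh^D-ch).$$
The choice $h=c_1\varepsilon^\alpha$ with $c_1$ small gives $g_\varepsilon\ge c\varepsilon^\alpha$. By (2.6) this proves the first part of (3.2).

Using $u_\varepsilon$ as a competitor in $(P_{\varepsilon/2})$, we find $g_\varepsilon-g_{\varepsilon/2}\le4\delta_\varepsilon/\varepsilon$. Also $g_\varepsilon\to0$ by (2.6). If $\delta_\varepsilon=o(\varepsilon^{1+\alpha})$, summation over $\varepsilon,\varepsilon/2,\dots$ would give $g_\varepsilon=o(\varepsilon^\alpha)$, a contradiction. This proves the second part.

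Finally, suppose that Proposition 2.1 applies with the same $D$. Theorem 2.1 gives the upper bounds in (3.1), and (2.6) gives $\delta_\varepsilon\ge c\varepsilon^{\alpha D}=c\varepsilon^{1+\alpha}$. From (2.3) and (2.5) we obtain
$$\varepsilon^{\alpha(2\nu-1)}\le C\|\hat u_\varepsilon-u^*\|_2^{2\nu-2}\varepsilon^{\alpha\nu},$$
which is the lower bound in $L^2$. □

Flat triples will be assembled from single-input systems. For a finite set $\Lambda\subset\mathbb C$ closed under conjugation, we identify $\mathbb R^{|\Lambda|}$ with the space of functions $f:\Lambda\to\mathbb C$ satisfying $f(\bar\lambda)=\overline{f(\lambda)}$. Let $A_\Lambda$ be multiplication by $-\lambda$. A vector is cyclic if and only if it has no zero on $\Lambda$.

For the input vector $\mathbf 1$, the switching functions are $t\mapsto q(e^{t\lambda})$ with $q$ a real linear functional. These are the real exponential sums with exponents in $\Lambda$. Furthermore $Lv$ is the restriction to $\Lambda$ of the transform $V(z)=\int e^{tz}v(t)\,dt$.

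**Definition 3.2.** A *block of type* $(d,\kappa)$, with integers $1\le\kappa<d$, consists of a set $\Lambda$ as above, a real exponential sum $\varphi\not\equiv0$ with exponents in $\Lambda$, and measurable functions $v_h:\mathbb R\to[-1,1]$, given for small $h>0$. The $v_h$ vanish outside a fixed compact interval, and they and their transforms $V_h$ satisfy
$$\varphi v_h\ge0,\qquad\int|v_h|\ge ch,\qquad V_h=O(h^d)\ \text{ on }\Lambda,\qquad h^{-\kappa}V_h\to F\ \text{ pointwise on }\mathbb C,$$
with an entire function $F\not\equiv0$.

Translation in $t$ preserves these properties. Given finitely many blocks, we may thus choose $T$ so that their intervals lie in $(0,T)$ and none of their functions $\varphi$ vanishes at $T$. This is assumed from now on. A block is *rigid* if every real exponential sum $\psi$ with exponents in $\Lambda$ and $\psi\varphi\ge0$ on $(0,T)$ is a multiple of $\varphi$.

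For $\beta\ge0$ a block can be *shifted* to $(\Lambda+\beta,\ e^{\beta t}\varphi,\ e^{-\beta t}v_h)$. This replaces $F$ by $F(\cdot-\beta)$ and preserves type and rigidity. After a shift which ensures $0\notin\Lambda$, the triple $(A_\Lambda,\mathbf 1,\operatorname{sgn}\varphi)$ is flat of order $d$, with $u_h=\operatorname{sgn}\varphi-v_h$. Its cone $\mathcal N$ is a ray if the block is rigid.

**Lemma 3.1.** *Let $(A',B',\bar u')$ be flat of order $D'$, and let a block of type $(d,\kappa)$ be given. Then there is a flat triple of order $D'd/\kappa$ with $|\Lambda|$ additional states and one additional input. If the block is rigid, the cone $\mathcal N$ of the new triple is a ray.*

*Proof.* Shift the block so that $\Lambda$ contains neither $0$ nor an eigenvalue of $-A'$, and so that $F$ vanishes at no eigenvalue of $-A'$. This excludes only countably many $\beta$. Now $F(-A')$ is invertible, $\mathcal R'$ has interior points, and the cyclic vectors of $A'$ are dense. Hence there is a cyclic vector $b$ with
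$$\zeta:=\bar y'+F(-A')b\in\operatorname{int}\mathcal R'.$$
Set
$$A=\begin{pmatrix}A_\Lambda&0\\0&A'\end{pmatrix},\qquad B=\begin{pmatrix}\mathbf 1&0\\ b&B'\end{pmatrix},\qquad\bar u=(\operatorname{sgn}\varphi,\bar u').$$
The first column is cyclic because the two spectra are disjoint. The function $(\varphi,0)$ is the switching function of an element of $\mathcal N$. Therefore $Lu=\bar y$ with $u\in\mathcal U$ forces $u_1=\operatorname{sgn}\varphi$, and then the other components equal $\bar u'$. This proves (F1).

For $u=(\operatorname{sgn}\varphi-v_s,\,u')$ with $u'\in\mathcal U'$ we have
$$Lu-\bar y=\big(-V_s|_\Lambda,\ \ L'u'-\bar y'-V_s(-A')b\big). \tag{3.4}$$
The first entry is $O(s^d)$. Since $A'$ is diagonalizable,
$$\bar y'+V_s(-A')b=(1-s^\kappa)\bar y'+s^\kappa(\zeta+o(1)).$$
By convexity of $\mathcal R'$ there is $r_0>0$ such that, for small $s$, the second entry in (3.4) can be given any value of norm at most $r_0s^\kappa$ by the choice of $u'$.

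Take $s^\kappa=Kh^{D'}$ with $K$ large and fixed, and choose the value $-(L'u_h'-\bar y')$. Then $u_h=\frac12\big(u+(\operatorname{sgn}\varphi,u_h')\big)$ satisfies $|Lu_h-\bar y|\le Ch^{D'd/\kappa}$. All admissible deviations from a bang-bang control have the same sign pointwise, so $\|u_h-\bar u\|_1\ge\frac12\|u_h'-\bar u'\|_1$. This proves (F2).

If $(q,q')\in\mathcal N$, its scalar product with (3.4) is nonpositive for every $u'$. Hence $r_0s^\kappa|q'|\le Cs^d$, and $q'=0$. For a rigid block it follows that $\mathcal N$ is a ray. □

The next lemma will be used to cancel the effect of a perturbation near a zero of high order by smaller perturbations near other zeros.

**Lemma 3.2.** *Let $Q$ be a real polynomial, and let $2\le w_1\le w_2\le\dots$ be integers with $w_{i+\deg Q}\le w_i+2$. Let $P_1,\dots,P_N$ be linearly independent, where each $P_l$ is a real combination of monomials $X^i$ with $1\le i\le N$ and $w_i=w_l$. Let*
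$$f(h,X)=\sum_{i\ge1}f_i(h)X^i,\qquad f_i(h)=a_ih^{w_i}+O(h^{w_i+1}),$$
*be entire with real coefficients, and define $\gamma_l$ by $\sum_l\gamma_lP_l=-\sum_{i\le N}a_iX^i$. Then there are $\eta\in(0,\frac12]$ and real analytic functions $s_l(h)=O(h^{w_l})$ such that for every $X\in\mathbb C$*
$$\eta f(h,X)+\sum_{l=1}^NP_l(X)\int_0^{s_l(h)}e^{tQ(X)}dt=O(h^{w_{N+1}}). \tag{3.5}$$
*Moreover $s_l(h)>0$ for small $h>0$ whenever $\gamma_l>0$.*

*Proof.* Substitute $s_l=h^{w_l}\xi_l$. The sum in (3.5) consists of the terms $h^{rw_l}\xi_l^rP_lQ^{r-1}/r!$ with $r\ge1$. Every monomial $X^i$ in such a term has $i\ge1$ and
$$w_i\le w_l+2(r-1)\le rw_l .$$
Thus the coefficient of $X^i$ on the left of (3.5) is $h^{w_i}G_i(h,\eta,\xi)$ with $G_i$ entire. We have $G_i(h,0,0)=0$ and
$$\sum_{i\le N}G_i(0,\eta,\xi)X^i=\eta\sum_{i\le N}a_iX^i+\sum_l\xi_lP_l+O(|\xi|^2).$$
By the implicit function theorem, the equations $G_1=\dots=G_N=0$ have an analytic solution $\xi(h,\eta)=\eta\big(\gamma+O(|h|+|\eta|)\big)$. Fix a small $\eta>0$. The left side of (3.5) is then analytic in $h$ near $0$ and entire in $X$. All its coefficients with respect to $X$ are divisible by $h^{w_{N+1}}$, which gives (3.5). □

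## 4 Examples

We write $\chi_s=1_{(0,s)}$ for $s\ge0$ and $\chi_s=-1_{(s,0)}$ for $s<0$. Thus $t\chi_s(t)\ge0$, and the transform of $\chi_s$ is $\int_0^se^{tz}dt$.

**Example 4.1** (rigid blocks of types $(2,1)$ and $(4,1)$). In both cases let $v_h(t)=\omega_h(t)-\omega_h(2\pi-t)$, so that $V_h(\mathrm ik)=2\mathrm i\int\omega_h(t)\sin kt\,dt$ for integers $k$.

For type $(2,1)$ take $\Lambda=\{\pm\mathrm i\}$, $\varphi=\sin t$ and $\omega_h=1_{(0,h)}$. Then $V_h=O(h^2)$ on $\Lambda$.

For type $(4,1)$ take $\Lambda=\{\pm2\mathrm i,\pm3\mathrm i\}$ and
$$\varphi(t)=3\sin2t-2\sin3t=2\sin t\,(1-\cos t)(1+4\cos t).$$
Let $t_1=\arccos(-\frac14)$. Then $\varphi>0$ on $(0,t_1)$, and $\sin kt_1=-k\sqrt{15}/16$ for $k=2,3$. With $s=8h^2/\sqrt{15}$ and $\omega_h=1_{(0,h)}+1_{(t_1-s,t_1)}$ we get
$$\int\omega_h\sin kt\,dt=\tfrac12kh^2+s\sin kt_1+O(h^4)=O(h^4),\qquad k=2,3.$$

In both cases $\varphi v_h\ge0$ and $h^{-1}V_h(z)\to1-e^{2\pi z}$. Since $V_h(0)=0$, the exponent $0$ may be added to $\Lambda$.

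The blocks are rigid, with or without this exponent. Indeed $\psi$ must vanish wherever $\varphi$ changes sign. In the first case $\psi(0)=\psi(\pi)=0$ forces $\psi\in\mathbb R\sin t$. In the second case $\psi$ vanishes at $0,\pi,\pm t_1$. Its even part $c_0+c_2\cos2t+c_3\cos3t$ then vanishes at $0,\pi,t_1$, and hence identically. Its odd part vanishes at $t_1$ and is therefore a multiple of $\varphi$.

In the remaining examples the exponents are zeros of
$$e^z-z^2\qquad\text{or}\qquad e^{z/10}+e^{z/5}-z .$$
This choice ties translation of a switching function to differentiation, so that few conditions on $q$ produce many multiple zeros. Both functions have infinitely many zeros by Hadamard's factorization theorem, since neither is a polynomial times an exponential. Only finitely many of the zeros are real. The first function has a zero in $(-1,0)$, the second in $(0,5)$. In both cases there are thus sets of zeros, closed under conjugation, of every finite cardinality.

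**Example 4.2** (a normal flat triple with two inputs). Let $k=\lfloor n/2\rfloor$, and let $\Lambda$ consist of $n$ solutions of $e^\lambda=\lambda^2$. Put $A=A_\Lambda$, $b_1=\mathbf 1$ and $b_2=\lambda+\lambda^2$. Since $0,-1\notin\Lambda$, the matrix $A$ is invertible and the system is normal.

Choose $q$ with $q(\lambda^i)=0$ for $0\le i\le2k-2$ and $q(\lambda^{2k-1})=1$, and let $\varphi_i(t)=q(b_ie^{t\lambda})$. On $\Lambda$ we have
$$b_1e^{j\lambda}=\lambda^{2j}=:P_{2j}(\lambda),\qquad b_2e^{(j-1)\lambda}=\lambda^{2j}+\lambda^{2j-1}=:P_{2j-1}(\lambda).$$
Hence $\varphi_1(j+t)$ for $0\le j<k$, and $\varphi_2(j-1+t)$ for $1\le j<k$, have the leading term $t^{2k-1-2j}/(2k-1-2j)!$. In particular they have the sign of $t$ near $t=0$.

Apply Lemma 3.2 with $Q(X)=X$, $w_i=2\lceil i/2\rceil$, $N=2k-2$ and $f(h,X)=2(\cosh hX-1)/X$. Define
$$v_{h,1}(t)=\eta\operatorname{sgn}(t)1_{(-h,h)}(t)+\sum_{j=1}^{k-1}\chi_{s_{2j}}(t-j),\qquad v_{h,2}(t)=\sum_{j=1}^{k-1}\chi_{s_{2j-1}}(t-j+1).$$
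Then $\varphi_iv_{h,i}\ge0$ for small $h$. At $\lambda\in\Lambda$, the value of $\int e^{-tA}Bv_h\,dt$ is the left side of (3.5) with $X=\lambda$, which is $O(h^{2k})$. Translate in time, and choose $T$ beyond the supports with $\varphi(T)\ne0$. With $\bar u=\operatorname{sgn}\varphi$ and $u_h=\bar u-v_h$ we obtain a flat triple of order $2k$.

**Example 4.3** (blocks of type $(2k+2,2)$). Let $k\ge1$, and let $\Lambda$ consist of at least $4k+3$ solutions of $\lambda=e^{\lambda/10}+e^{\lambda/5}$. With $X=e^{\lambda/10}$ and $Q(X)=X+X^2$ we have $\lambda=Q(X)$ on $\Lambda$. So $X$ takes distinct values on $\Lambda$, and $1,X,\dots,X^{4k+2}$ are linearly independent. Choose $q$ with
$$q(X^i)=0\ \ (0\le i\le4k-2),\qquad q(X^{4k-1})=-1,\qquad q(X^{4k})=2k,\qquad q(Q^{2k+1})=-1 .$$
For $\varphi(t)=q(e^{t\lambda})$ we have $\varphi^{(r)}(l/10)=q(X^lQ^r)$, where $Q^r=X^{2r}+rX^{2r-1}+\dots$. It follows that
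$$\varphi(t)=-\frac{t^{2k+1}}{(2k+1)!}+O(t^{2k+2}), \tag{4.1}$$
and, for $1\le j\le2k-1$,
$$\varphi\Big(\frac{2j-1}{10}+t\Big)=-\frac{t^{2k-j}}{(2k-j)!}+\dots,\qquad\varphi\Big(\frac{2j}{10}+t\Big)=\frac{j\,t^{2k-j}}{(2k-j)!}+\dots. \tag{4.2}$$

For even $j$ these zeros admit perturbations of one sign only. We shape the perturbation at $t=0$ so that precisely this sign is required. For a polynomial $\Pi$ let
$$v_h^0(t)=-\big(\operatorname{sgn}t+h\,\Pi(|t|/h)\big)1_{(-h,h)}(t).$$
Its transform is
$$V_h^0(z)=-2\sum_{j=0,2,4,\dots}\frac{h^{j+2}}{(j+2)!}\big(z^{j+1}-\theta_jz^j\big),\qquad\theta_j=-(j+1)(j+2)\int_0^1\Pi(s)s^j\,ds .$$
Choose $\Pi$ so that $\theta_j=j(j+1)/4$ for $j=0,2,\dots,2k-2$.

We apply Lemma 3.2 with
$$f(h,X)=V_h^0(Q(X)),\qquad w_i=2\lceil(i+2)/4\rceil,\qquad N=4k-2,\qquad P_l=(-1)^lX^l .$$
For even $j$ we have $w_i=j+2$ exactly if $2j-1\le i\le2j+2$. The term of $f$ with index $j$ has degree $2j+2$ in $X$, and $\theta_0=0$. So the hypotheses hold, and $w_{N+1}=2k+2$. For even $j$ with $2\le j\le2k-2$, the coefficients of $X^{2j}$ and $X^{2j-1}$ in $Q^{j+1}-\theta_jQ^j$ give
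$$\gamma_{2j}=\frac2{(j+2)!}\left(\binom{j+1}2-\theta_j\right)>0,\qquad\gamma_{2j-1}=\frac2{(j+2)!}\left(j\theta_j-\binom{j+1}3\right)>0. \tag{4.3}$$
Now put
$$v_h(t)=\eta v_h^0(t)+\sum_{l=1}^{4k-2}(-1)^l\chi_{s_l}(t-l/10).$$
For small $h$ we have $|v_h|\le1$ and $\int|v_h|\ge ch$. The inequality $\varphi v_h\ge0$ holds near $0$ by (4.1). Near $l/10$, with $j=\lceil l/2\rceil$, it follows from (4.2) if $j$ is odd, whatever the sign of $s_l$. If $j$ is even it follows from (4.2) and $s_l>0$, which (4.3) guarantees.

By (3.5), $V_h=O(h^{2k+2})$ on $\Lambda$. Finally
$$h^{-2}V_h(z)\to-\eta z+c_1e^{z/10}+c_2e^{z/5}$$
with real constants $c_1,c_2$, and this limit is not identically zero.

*Proof of Theorem 3.1.* The number of inputs of a flat triple can be increased by replacing a column $b_i$ with two copies of $b_i/2$ and duplicating $\bar u_i$. This preserves flatness, its order, the cone $\mathcal N$ and normality. It therefore suffices to use at most $m$ inputs.

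(i) Let $k=\lfloor n/2\rfloor\le2m$. From Example 4.1 take $\lfloor k/2\rfloor$ blocks of type $(4,1)$ and, if $k$ is odd, one block of type $(2,1)$. If $n$ is odd, add the exponent $0$ to one of them. Start with one block and attach the others by Lemma 3.1. The resulting triple has $n$ states and $\lceil k/2\rceil\le m$ inputs. It is flat of order $2^k=D(n,m)$, and its cone is a ray. Proposition 3.1 gives the assertion.

(ii) Apply Proposition 3.1 to Example 4.2.

(iii) Let $k+1=\lfloor n/(4m)\rfloor$. Write $n$ as a sum of $m$ integers, each at least $4k+3$, and take blocks of these sizes from Example 4.3. Lemma 3.1 yields a flat triple of order $(2k+2)(k+1)^{m-1}=2(k+1)^m$. Proposition 3.1 gives (3.2). □

**Remark 4.1.** In all these problems the first coordinate of $u^*$ switches, and $\tau_\varepsilon>T$ for small $\varepsilon$. By (3.3), the minimum energy problem with fixed time $\tau_\varepsilon$ has a Lagrange multiplier, so $u_\varepsilon$ is continuous. Its first coordinate takes both signs and is therefore inactive on an interval. Thus both assumptions under which [IK, Theorem 2.2] derives the regularized optimality system are satisfied. The lower bounds concern the exact solutions of $(P_\varepsilon)$, and hence apply however these are computed.

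**Remark 4.2.** In (i) with $n\ge6$ at least two blocks are coupled. For every adjoint state, the switching function then vanishes identically in a component in which $u^*$ jumps. In that component the measure condition fails, and $u^*$ is not the pointwise projection of a continuous function onto $[-1,1]$. These problems therefore lie outside the measure and source conditions of [WW, Da].

## References

[BPV] L. Bonifacius, K. Pieper and B. Vexler: Error estimates for space-time discretization of parabolic time-optimal control problems with bang-bang controls, arXiv:1809.04886.

[BW] J.M. Borwein and H. Wolkowicz: Regularizing the abstract convex program, *J. Math. Anal. Appl.*, 83(1981), 495-530.

[Da] N. von Daniels: Tikhonov regularization of control-constrained optimal control problems, arXiv:1704.05797.

[Fe] U. Felgenhauer: On stability of bang-bang type controls, *SIAM J. Control Optim.*, 41(2003), 1843-1867.

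[IK] K. Ito and K. Kunisch: Semi-smooth Newton methods for time-optimal control for a class of ODEs, SFB-Report 2009-037, Graz, 2009.

[KW] K. Kunisch and D. Wachsmuth: On time optimal control of the wave equation, its regularization and optimality system, *ESAIM Control Optim. Calc. Var.*, 19(2013), 317-336.

[PSV] J. Preininger, T. Scarinci and V.M. Veliov: Metric regularity properties in bang-bang type linear-quadratic optimal control problems, *Set-Valued Var. Anal.*, 27(2019), 381-404.

[Ro] S.M. Robinson: An application of error bounds for convex programming in a linear space, *SIAM J. Control*, 13(1975), 271-273.

[Se] M. Seydenschwanz: Convergence results for the discrete regularization of linear-quadratic control problems with bang-bang solutions, *Comput. Optim. Appl.*, 61(2015), 731-760.

[St] J.F. Sturm: Error bounds for linear matrix inequalities, *SIAM J. Optim.*, 10(2000), 1228-1248.

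[WW] D. Wachsmuth and G. Wachsmuth: Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints, *Control Cybernet.*, 40(2011), 1125-1158.
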